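# Narrow Models That Keep Up: How Long an Infinite Width Model Remains the Expected Value of a Finite One

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite width model with frozen features is the expected value of a finite one, provided the finite model is handed the right output weights. We ask what happens when it has to learn them. We compare a kernel machine trained by SGD on the square loss for time $\tau$ (step size times number of steps) with an average of $K$ independently trained models of width $H$. Under ordinary training the average can fall behind at $\tau\approx H$, however large $K$ is. We give a rule that keeps up until $\tau\asymp H\min(\log K,H)$, and prove that no rule lasts longer in the worst case. For small steps, $\log K\ll H$ and $\tau\ge 2H$, the optimal error is $K^{-H/\tau+o(1)}$. The rule costs $O(H)$ per step, and works for all bounded features and any order of the examples. In particular, width of order $\sqrt\tau$ is enough to reproduce SGD in expectation. For the ADAM* kernel machine, width of order $\tau$ is necessary.

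## 1 Introduction

Sernau [1] writes an infinite width model as $\mathbb E_{\omega\sim\Omega}[g_\omega(x)\hat M_\omega]$, and points out that this is the expected value of a finite model with features drawn from $\Omega$. The identity holds when each sampled feature receives the weight $\hat M_\omega$ it has in the infinite model. But a trained model finds its own weights, and each one depends on which other features were drawn.

So is a trained infinite model still the expected value of trained finite ones? How narrow can they be, and how many do we need?

Existing work suggests that averaging removes variance and leaves the cost of narrowness in place. The average of Gaussian random feature ridge regressions behaves like a kernel machine with a larger ridge [2]. Splitting a feature budget among ridge regressions does not help [3], and Dern et al. [4] study the interpolating case, where the width exceeds the number of examples. The bias of averaged sketches can be corrected by retuning the ridge when the sketch exceeds the effective dimension [5]; see [6] for recent work on such corrections. SGD can be matched exactly by drawing a new feature at every step [7], but then the width grows linearly with time.

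We allow every training rule, and find that averaging can buy much more than this. An ensemble of $K$ models keeps up for a factor $\log K$ longer, until the gain saturates at a factor $H$. To our knowledge this tradeoff has not been determined before.

The closest mathematics concerns predicting unseen species. From $n$ observations, Orlitsky, Suresh and Wu [8] extrapolate a factor $\log n$ into the future. Polyanskiy and Wu [9] show that the error of extrapolating by a factor $r\ge1$ is $n^{-1/(r+1)}$ up to logarithms. Our problem with a single repeated example is a close relative, with $n=K$ and $r+1=\tau/H$. We borrow the Poisson smoothing of [8] and the use of complex analysis from [9]. For a single eigenvalue, the square root goes back to Newman and Rivlin's approximation of $x^t$ by polynomials of degree about $\sqrt t$ [10].

These are scalar results. SGD along a stream of examples is not a function of the kernel's spectrum, and different features act by matrices that neither commute nor are normal. Our main contribution is a training rule for which this costs nothing in the order of the horizon.

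## 2 Notation: Comparing an Ensemble with an Infinite Model

A *problem* consists of a distribution $\Omega$, features with $|g_\omega(x)|\le1$, and examples $(x_1,y_1),\dots,(x_t,y_t)$, which may repeat. On $\mathbb R^t$ we use the norm $\|y\|^2=\frac1t\sum_i y_i^2$, and we assume $\|y\|\le1$. The step size is $0<\alpha\le1$, and the training time is $\tau=\alpha t$.

### 2.1 The infinite model is a triangular system

Let $\Theta(x,x')=\mathbb E_\omega[g_\omega(x)g_\omega(x')]$. With batch size one and the square loss, the kernel machine of [1] is

$$f_0=0,\qquad f_i=f_{i-1}+\alpha\,\Theta(\cdot,x_i)\big(y_i-f_{i-1}(x_i)\big).$$

Let $F=(f_{i-1}(x_i))_{i\le t}$ list its predictions, each made just before the example is trained on. Define strictly lower triangular matrices

$$(L_\omega)_{ij}=g_\omega(x_i)g_\omega(x_j)\,\mathbf 1[j<i],\qquad L=\mathbb E_\omega L_\omega .$$

The recursion says $F=\alpha L(y-F)$. Since $L$ is nilpotent,

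$$F=y-(I+\alpha L)^{-1}y=\int_0^\infty e^{-s}\big(y-e^{-s\alpha L}y\big)\,ds. \tag{1}$$

### 2.2 What a finite model is allowed to do

**Definition 1.** A *rule of width $H$* receives $g$, the examples, and independent samples $\omega_1,\dots,\omega_H\sim\Omega$. It may use private randomness and know $H,K,t,\alpha$, but it is not told $\Omega$. It outputs models $\hat f_i=\sum_h g_{\omega_h}M_{h,i}$ for $0\le i\le t$. It is *causal* if $\hat f_i$ uses only the first $i$ examples.

This includes every usual optimizer. Withholding $\Omega$ is what makes it training: a rule that knew $\Omega$ could compute the infinite model and copy its weights.

Let $\bar F$ be the average of $(\hat f_{i-1}(x_i))_{i\le t}$ over $K$ independent runs on the same examples. For $K=\infty$ we take the expected value. The *error* of the rule is

$$\sup_{\text{problems}}\big(\mathbb E\|\bar F-F\|^2\big)^{1/2},$$

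and $\mathcal E$ denotes its infimum over rules.

This also measures agreement on unseen data. If the examples are i.i.d. and the rule is causal, $x_i$ is a fresh test point for both models. Then $\mathbb E\|\bar F-F\|^2$ is their mean squared disagreement on the test distribution, averaged over checkpoints.

### 2.3 Ordinary training falls behind early

One family of problems will supply all our lower bounds. In the *rare feature problem*, every example is $(1,1)$ and $g_\omega(x)=\max(0,\omega x)$. The weight $\omega$ equals $1$ with probability $p$ and $-1$ otherwise. The infinite model predicts $f_i(1)=1-(1-\alpha p)^i$, with time average

$$\Phi(p)=\frac1t\sum_{i<t}\big(1-(1-\alpha p)^i\big)\ \ge\ 1-\frac1{\tau p}.$$

A finite model predicts zero unless it has drawn an active feature, which happens with probability at most $Hp$. Suppose its predictions stay in $[0,1]$, as they do under ordinary SGD or ridge regression. Taking $p=(H\tau)^{-1/2}$ shows that for $\tau\ge H$ its error is at least $1-2\sqrt{H/\tau}$, for every $K$.

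Exact agreement is also expensive: $f_t$ is the expected value of a rule of width $H$ on every problem if and only if $H\ge t$. For sufficiency, replace $\Theta(\cdot,x_i)$ at step $i$ by $g_{\omega_i}(\cdot)g_{\omega_i}(x_i)$, as in [7]. For necessity, use Halmos's degree argument [11]. The expected output of a rule is a polynomial in $p$ of degree at most $H$, while $f_t(1)$ has degree $t$.

Allowing a small error changes the answer completely.

## 3 A Rule That Keeps Up

Equation (1) asks for matrix exponentials, and these are expected values of products of independent factors $I-zL_{\omega_h}$. Such a product has a simple meaning as a training procedure.

**Definition 2 (Cascade).** Given $N$ features and a step $z>0$, start from weights $m_{h,0}=0$. On example $i$, set $r^{(0)}_i=y_i$, and for $h=1,\dots,N$ compute

$$r^{(h)}_i=r^{(h-1)}_i-g_{\omega_h}(x_i)\,m_{h,i-1},\qquad m_{h,i}=m_{h,i-1}+z\,g_{\omega_h}(x_i)\,r^{(h-1)}_i .$$

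The model after $i$ examples is $\sum_h g_{\omega_h}m_{h,i}$.

Ordinary SGD would update every weight using the final residual $r_i^{(N)}$. Here each unit sees only the residual left by earlier units. This is the layout of online boosting [12], except that a unit also ignores its own output. The vector of predictions is $y-r^{(N)}$, where

$$r^{(N)}=(I-zL_{\omega_N})\cdots(I-zL_{\omega_1})\,y. \tag{2}$$

Each factor can have norm of order $1+zt$, so we might fear growth like $(1+zt)^N$. In fact width and time add in the exponent.

**Lemma 1.** For any features and examples, $\|r^{(N)}\|^2\le(1+z)^{N+t}\|y\|^2$.

*Proof.* Fix a unit, and write $g_i$, $m_i$, $r_i$, $r_i'$ for its feature value, weight, incoming residual and outgoing residual. Then $r_i'=r_i-g_im_{i-1}$ and $m_i=m_{i-1}+zg_ir_i$. On expanding the squares the cross terms cancel, leaving

$$r_i'^2+\frac{m_i^2}{z}=(1+zg_i^2)\Big(r_i^2+\frac{m_{i-1}^2}{z}\Big)\le(1+z)\Big(r_i^2+\frac{m_{i-1}^2}{z}\Big).$$

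Multiply by $(1+z)^{-i}$ and sum over $i$. The weight terms telescope, and $m_0=0$, so

$$\sum_i(1+z)^{-i}r_i'^2\le(1+z)\sum_i(1+z)^{-i}r_i^2 .$$

Apply this once per unit, and use $(1+z)^{-t}\le(1+z)^{-i}\le1$. ∎

For a repeated example in the small step limit, the lemma corresponds to the classical bound $e^{x/2}$ on Laguerre polynomials, which is used in [8].

From now on let

$$\ell=\min(\log K,\ H/8),\qquad \theta=\frac{H\ell}{\tau}.$$

**Definition 3 (The rule).** Put $\mu=H-\sqrt{2H\ell}$ and $S=\mu\ell/\tau$.

1. Draw $N\sim\mathrm{Poisson}(\mu)$ and, independently, $s$ uniform on $[0,S]$. If $N>H$ or $S=0$, output zero.
2. Run the cascade on the first $N$ features with step $z=s\alpha/\mu$.
3. Report its weights multiplied by $Se^{-s}$.

The rule is causal and uses $O(H)$ operations per example.

**Theorem 1.** If $\tau\ge2H$, this rule has error at most

$$(3+4\theta)\exp\!\Big(-\big(1-\tfrac\alpha2\big)\big(1-\sqrt{2\ell/H}\big)\,\theta\Big).$$

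*Proof.* Let $\kappa=1-\alpha/2\ge1/2$. Note that $H/2\le\mu\le H$ and $S=(1-\sqrt{2\ell/H})\theta$. First ignore the cap on $N$, and let $X=Se^{-s}(y-r^{(N)})$ be the resulting vector of predictions.

By (2) and independence,

$$\mathbb E[r^{(N)}\mid s]=\mathbb E[(I-zL)^N\mid s]\,y=e^{-\mu zL}y=e^{-s\alpha L}y .$$

So $\mathbb EX$ is the integral (1) cut off at $S$.

The matrix $L+L^\top$ is the Gram matrix of the examples with its diagonal removed, so $L+L^\top\succeq-I$. Differentiating the squared norm gives $\|e^{-s\alpha L}y\|\le e^{s\alpha/2}$. Therefore

$$\|\mathbb EX-F\|\le e^{-S}+e^{-\kappa S}/\kappa\le3e^{-\kappa S}. \tag{3}$$

Next, Lemma 1 and $\mathbb E[(1+z)^N\mid s]=e^{\mu z}$ give

$$\mathbb E\big[\|r^{(N)}\|^2\mid s\big]\le e^{z(\mu+t)}=e^{s(\alpha+\tau/\mu)} .$$

Since $\tau/(2\mu)\ge1\ge\kappa$,

$$V:=(\mathbb E\|X\|^2)^{1/2}\le 2S\max_{0\le s\le S}e^{s(\tau/(2\mu)-\kappa)}=2S\,e^{\ell/2-\kappa S}. \tag{4}$$

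Now restore the cap. The Poisson Chernoff bound gives $\Pr(N>H)\le e^{-(H-\mu)^2/(2H)}=e^{-\ell}$. By Cauchy–Schwarz, replacing $X$ with $X\mathbf 1[N\le H]$ moves its mean by at most $Ve^{-\ell/2}$.

Averaging $K$ copies leaves a root mean square fluctuation of at most $V/\sqrt K\le Ve^{-\ell/2}$. Adding these two terms to (3) and using (4), the error is at most $(3+4S)e^{-\kappa S}$. Finally, $S\le\theta$. ∎

A single member of this ensemble can be a very poor predictor. Section 2.3 shows that overshooting is unavoidable: the members that draw a rare feature must make up for those that do not.

## 4 No Rule Keeps Up Longer

There are two obstacles. Overshooting creates variance, and $K$ members can absorb only so much of it. And even when $K=\infty$, the expected output is a polynomial in $p$ of degree at most $H$.

**Theorem 2.** There is an absolute constant $c>0$ such that the following hold whenever $H\ge8$ and $\tau\ge2H$.

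(a) If $\log K\le H/8$, then $\mathcal E\ge c\,e^{-\theta}/(1+\theta)^2$.

(b) For every $K\le\infty$, $\mathcal E\ge c\,e^{-3H^2/\tau}$.

The proof is in the appendix. It uses only rare feature problems, and covers rules that are not causal.

When $\log K>H/8$ we have $3H^2/\tau=24\theta$. So the two theorems combine into an answer to our question.

**Corollary 1.** There are absolute constants $c,C>0$ such that, for all $H\ge8$, $\tau\ge2H$ and $K\le\infty$,

$$c\,e^{-24\theta}\le\mathcal E\le C\,e^{-\theta/5}.$$

If moreover $\alpha\to0$, $K\to\infty$ and $\log K=o(H)$, then

$$\mathcal E=K^{-H/\tau+o(1)}.$$

Thus, in the range $\tau\ge2H$ and for $\varepsilon$ below an absolute constant, the longest time for which error $\varepsilon$ is attainable is

$$\tau\asymp\frac{H\,\min(\log K,\,H)}{\log(1/\varepsilon)} .$$

At $\tau=2H$ the optimal exponent is still that of the Monte Carlo rate $K^{-1/2}$. Beyond that point it decays like $H/\tau$. For the expected value itself, the necessary and sufficient width is of order $\sqrt{\tau\log(1/\varepsilon)}$, and $e^{O(H)}$ members already achieve it.

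## 5 Keeping Up with ADAM*

Sernau also constructs a kernel machine for ADAM*, a version of ADAM whose second moment is averaged over features [1, Theorem 2]. Does the square root survive there?

It does not. SGD needs time about $1/p$ to learn a feature of mass $p$. ADAM* divides by the square root of the kernel's diagonal and needs only about $1/\sqrt p$. At equal training time it is using much rarer features.

**Theorem 3.** Let $F$ instead be the predictions of the ADAM* kernel machine on the square loss, with $\beta_1^2<\beta_2<1$. There is $c>0$, depending only on $\beta_1,\beta_2$, such that for $t\ge2$, $\tau\ge1$ and any $K\le\infty$, a rule with error at most $1/64$ has $H\ge c\tau$.

The proof is in the appendix. We do not have a matching upper bound for ADAM*, and Theorem 1 relies on the square loss. For SGD, our bounds determine the constant in the exponent only for small steps and $\log K\ll H$.

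The lower bounds are worst case, so a particular $\Omega$ may allow narrower models. They also concern plain averages. Combinations with jointly computed weights, such as determinantal averaging [13], are not expected values of a single finite model and are not covered.

## References

[1] L. Sernau. Infinite width models that work: Why feature learning doesn't matter as much as you think. arXiv:2406.18800, 2024.

[2] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.

[3] B. Ruben, W. Tong, H. Chaudhry, C. Pehlevan. No free lunch from random feature ensembles. ICML, 2025. arXiv:2412.05418.

[4] N. Dern, J. Cunningham, G. Pleiss. Theoretical limitations of ensembles in the age of overparameterization. ICML, 2025. arXiv:2410.16201.

[5] E. Romanov, F. Zhang, M. Pilanci. Newton meets Marchenko-Pastur. arXiv:2410.01374, 2024.

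[6] Y. Liu, F. Schäfer. Debiasing sketched ridge regression: A functional estimation perspective. arXiv:2611.41765, 2026.

[7] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan, L. Song. Scalable kernel methods via doubly stochastic gradients. NeurIPS, 2014.

[8] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

[9] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[10] D. J. Newman, T. J. Rivlin. Approximation of monomials by lower degree polynomials. Aequationes Mathematicae, 1976.

[11] P. Halmos. The theory of unbiased estimation. Annals of Mathematical Statistics, 1946.

[12] A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. NeurIPS, 2015.

[13] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

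[14] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. Statistica Neerlandica, 1980.

## A Appendix

### Proof of Theorem 2

**Reduction to one variable.** Fix a rule with finite error $\varepsilon$, and run it on the rare feature problem. Let $A\sim\mathrm{Bin}(H,p)$ count its active features. Let $u(A)$ be the conditional expectation, given $A$, of its time-averaged prediction.

Given $A$, nothing the rule sees depends on $p$. So $u$ does not depend on $p$, and $u(0)=0$. Thus $Q(p)=\mathbb E\,u(A)$ is a polynomial of degree at most $H$ with $Q(0)=0$.

A time average is bounded in absolute value by our norm, and conditioning reduces variance. Hence for all $p\in[0,1]$,

$$|Q(p)-\Phi(p)|\le\varepsilon,\qquad \operatorname{Var}u(A)\le K\varepsilon^2, \tag{5}$$

where the second inequality is used only for finite $K$.

**The target is a mixture.** Let $T\sim\mathrm{Bin}(i,\alpha)$, with $i$ uniform on $\{0,\dots,t-1\}$. Then $\Phi(p)=\mathbb E[1-(1-p)^T]$. Summing over the position of the $(j+1)$st success gives

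$$\Pr(T=j)=\frac1\tau\Pr\big(\mathrm{Bin}(t,\alpha)>j\big).$$

A binomial variable is at least the floor of its mean with probability at least $1/2$ [14]. So $\Pr(T=j)\ge1/(2\tau)$ for $0\le j\le\lfloor\tau\rfloor-1$. Since $\tau\ge16$, for $0<\delta\le1/8$ we obtain

$$\Pr(T\ge\tau-2-\delta\tau)\ge\frac\delta2,\qquad \tau-2-\delta\tau\ge\frac{3\tau}4. \tag{6}$$

In particular $\Pr(T\ge3\tau/4)\ge1/16$.

**A linear functional.** Substitute $p=1-e^{-\lambda/H}$, and regard $\Phi$ and $Q$ as functions of $\lambda\ge0$. For some coefficients $q_j$,

$$\Phi=\mathbb E\big[1-e^{-\lambda T/H}\big],\qquad Q=\sum_{j=1}^Hq_j\big(1-e^{-\lambda j/H}\big).$$

For bounded $h$ and $\operatorname{Re}w<0$, define

$$\tilde h(w)=-\frac1{w^2}\int_0^\infty h(\lambda)e^{\lambda/w}\,d\lambda .$$

Then $|\tilde h(w)|\le\|h\|_\infty/|\operatorname{Re}w|$. The transform of $1-e^{-\lambda/\gamma}$ is $1/(w-\gamma)$ for $\gamma>0$.

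Put $b=H/\tau\le1/2$ and take $0<a\le b/2$. Let $B$ be bounded and holomorphic on $\operatorname{Re}w\ge-a$, and set

$$k(w)=\frac{B(w)\,b^2}{(w+b)^2},\qquad \mathcal I[h]=-\frac1{2\pi i}\int_{-a-i\infty}^{-a+i\infty}\tilde h(w)k(w)\,dw .$$

Closing the contour to the right gives $\mathcal I[1-e^{-\lambda/\gamma}]=k(\gamma)$. Consequently,

$$\mathcal I[\Phi]=\mathbb E\Big[B(H/T)\Big(\frac T{T+\tau}\Big)^2;\ T\ge1\Big],\qquad \mathcal I[Q]=\sum_{j=1}^Hq_j\,k(H/j). \tag{7}$$

On a vertical line $\operatorname{Re}w=\sigma>-b$,

$$\frac1{2\pi}\int\frac{b^2\,|dw|}{|w+b|^2}=\frac{b^2}{2(b+\sigma)}. \tag{8}$$

Using this with $\sigma=-a$, together with (5), we get

$$|\mathcal I[\Phi]-\mathcal I[Q]|\le\frac ba\,\varepsilon\sup_{\operatorname{Re}w=-a}|B(w)|. \tag{9}$$

It remains to choose $B$ so that $\mathcal I[Q]$ is small and $\mathcal I[\Phi]$ is not.

**Part (b).** Take $a=b/2$ and the Blaschke product

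$$B(w)=\prod_{n=1}^H\frac{H/n-w}{H/n+w+b},$$

a standard device in Müntz approximation. It has modulus one on $\operatorname{Re}w=-a$ and vanishes at every $H/n$. So $\mathcal I[Q]=0$, and (9) gives $\mathcal I[\Phi]\le2\varepsilon$.

For integers $j\ge1$, the value $B(H/j)$ is zero if $j\le H$ and positive otherwise. If $j\ge3\tau/4$, then $n/j\le2/3$ for all $n\le H$. Using $1-x\ge e^{-2x}$ on $[0,2/3]$,

$$B(H/j)=\prod_{n=1}^H\frac{1-n/j}{1+n/j+n/\tau}\ge\exp\Big(-\frac5\tau\sum_{n=1}^H n\Big)\ge e^{-3H^2/\tau}.$$

By (6) and (7), $2\varepsilon\ge\frac1{16}\cdot\frac9{49}\,e^{-3H^2/\tau}$. This proves (b).

**Part (a).** We first dispose of very small $\varepsilon$. At $p=1/(2H)$ we have $\Pr(A=0)\ge1/2$, so $\operatorname{Var}u(A)\ge Q^2/2$. At the same point, (6) gives $\Phi\ge(1-e^{-3/4})/16\ge1/32$. By (5), $1/32\le(\sqrt{2K}+1)\varepsilon$, so $K^{-1/2}\le96\varepsilon$. It follows that for every $p$,

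$$\mathbb E|u(A)|\le1+\varepsilon+\sqrt K\varepsilon\le98\sqrt K\varepsilon=:U .$$

Now throw $Z\sim\mathrm{Poisson}(\lambda)$ balls uniformly into $H$ boxes. The number of occupied boxes has the law of $A$. So $Q=\mathbb E\,v(Z)$, where $v(n)=\mathbb E[u(A)\mid Z=n]$ is bounded and does not depend on $\lambda$. Also $v(0)=0$, and $\mathbb E|v(Z)|\le U$ for every $\lambda$. Integrating term by term,

$$\tilde Q(w)=-\sum_{n\ge1}v(n)\frac{w^{n-1}}{(w-1)^{n+1}} .$$

This series is holomorphic on $\operatorname{Re}w<1/2$. It therefore agrees there with the rational function $\sum_jq_j/(w-H/j)$, whose poles are all at least $1$.

On the line $\operatorname{Re}w=1/2-a$, put $\rho=|w-1|/|w|$. Since $a\le1/4$, we have $1<\rho\le3$ and $|w|^2(\rho^2-1)=2a$. Hence

$$|\tilde Q(w)|\le\frac1{|w|^2}\sum_n\frac{|v(n)|}{\rho^{n+1}}=\frac1{|w|^2}\int_0^\infty\mathbb E|v(Z)|\,e^{-(\rho-1)\lambda}d\lambda\le\frac U{|w|^2(\rho-1)}\le\frac{2U}a .$$

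Take $B(w)=K^{-w}$ and $a=b/(2+\theta)$. Here $\theta=b\log K$, so $K^a\le e$. Shift the contour in $\mathcal I[Q]$ to $\operatorname{Re}w=1/2-a$. No poles are crossed, and the integrand is $O(|w|^{-3})$. By (8) and $b\le1/2$,

$$|\mathcal I[Q]|\le\frac{2U}a\cdot\frac e{\sqrt K}\cdot b^2\le98e(2+\theta)\varepsilon .$$

With (9), this gives $\mathcal I[\Phi]\le99e(2+\theta)\varepsilon$.

For the other direction, use (6) with $\delta=1/(8(1+\theta))$. Our assumptions imply $\theta\le H^2/(8\tau)\le\tau/32$. So on the event in (6),

$$\frac{\theta\tau}T\le\theta+\frac43\Big(\frac{2\theta}\tau+\theta\delta\Big)\le\theta+\frac14 .$$

Since $B(H/T)=e^{-\theta\tau/T}$ is always positive, (7) gives

$$\mathcal I[\Phi]\ge\frac1{16(1+\theta)}\cdot\frac9{49}\,e^{-\theta-1/4}.$$

Comparing the two bounds on $\mathcal I[\Phi]$ proves (a). ∎

### Proof of Theorem 3

Consider the rare feature problem with $0<p\le1$, and write $f_i$ for $f_i(1)$ and $e_i=1-f_{i-1}$. Starting from $m_0=v_0=0$, let

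$$m_i=\beta_1m_{i-1}+(1-\beta_1)e_i,\qquad v_i=\beta_2v_{i-1}+(1-\beta_2)e_i^2 .$$

Because $\Theta(1,1)=p$, the ADAM* recursion of [1, Theorem 2] reads

$$f_i-f_{i-1}=\alpha\sqrt p\;\frac{m_i}{1-\beta_1^i}\Big(\frac{v_i}{1-\beta_2^i}\Big)^{-1/2}.$$

We first bound $f_i$ uniformly. Let $\rho=\beta_1/\sqrt{\beta_2}<1$ and $C_1=((1-\beta_2)(1-\rho^2))^{-1/2}$. Cauchy–Schwarz gives $|m_i|\le(1-\beta_1)C_1\sqrt{v_i}$, so every step has size at most $C_1$.

Suppose step $i$ carries $f$ above $1$. As long as it stays there the residuals are negative, so $m_{i+n}\le\beta_1^n|m_i|$, while $v_{i+n}\ge\beta_2^nv_i$. Step $i+n$ therefore raises $f$ by at most $C_1\rho^n$. The same argument applies to excursions below $0$. Hence $|f_i|\le C_2:=1+C_1/(1-\rho)$ for all $i$ and $p$.

Now take $p_0=1/(16\tau^2)$, so that $\alpha\sqrt{p_0}=1/(4t)$. While all iterates lie in $[0,1/2]$, all residuals lie in $[1/2,1]$, and the next step lies between $1/(8t)$ and $1/(2t)$. By induction, $i/(8t)\le f_i\le i/(2t)$ for $i\le t$. The time-averaged prediction is at least $(t-1)/(16t)\ge1/32$.

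As before, the expected time-averaged prediction of a rule is a polynomial $Q$ of degree at most $H$, with $Q(0)=0$. If the error is at most $1/64$, then $|Q|\le C_2+1$ on $[0,1]$ and $Q(p_0)\ge1/64$. Markov's inequality for polynomials gives $|Q'|\le2H^2(C_2+1)$ on $[0,1]$. Therefore

$$\frac1{64}\le\frac{2H^2(C_2+1)}{16\tau^2},$$

that is, $H\ge\tau/\sqrt{8(C_2+1)}$. ∎
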